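# OPTIMAL SIMULATION OF PRIVATE VALUES FROM FIRST-PRICE AUCTIONS

Claude

*Autonomous unpublished manuscript*

How many private values is a sample of bids worth? We consider symmetric first-price auctions with independent private values, a known number of bidders, a nonbinding reservation price, and $d$ covariates. The structure ranges over a small fixed neighborhood, in which values have a known compact support and a positive density with $R\ge1$ bounded derivatives. Values outside a fixed inner interval are trimmed. We show that the bids of $L$ auctions can reproduce the trimmed values of $k$ auctions, with uniformly vanishing error in total variation, if and only if $k=o(k_L^*)$. Here $k_L^*=L^{R/(R+1)}$ when $d\le 2R-1$, and $k_L^*=(L\log L)^{2R/(d+3)}$ when $d\ge 2R$. When $d<4R-1$, independent draws from any estimated distribution fall short of this size by a power of $L$. Conversely, without covariates, the untrimmed values of $k$ auctions can reproduce the bids of $L$ auctions if and only if $k/L^2\to\infty$.

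KEYWORDS: First-price auctions, pseudo private values, comparison of experiments, deficiency, nonparametric simulation, minimax theory.

## 1. INTRODUCTION

THE STRUCTURAL ANALYSIS OF AUCTIONS uses bids as a substitute for unobserved private values. Guerre, Perrigne, and Vuong (2000), hereafter GPV, made this substitution literal. They converted bids into *pseudo* private values and applied a kernel estimator to the result. With $L$ auctions, $d$ covariates, and a value density having $R$ derivatives, their estimator attains the optimal uniform rate $(L/\log L)^{R/(2R+d+3)}$. Observed values would give $(L/\log L)^{R/(2R+d+1)}$.

A pseudo sample cannot be treated as a genuine one, however. Ma, Marmer, and Shneyerov (2019) show that its estimation error drives the asymptotic variance of the GPV estimator. The literature has therefore proceeded one target at a time. Marmer and Shneyerov (2012) treat the density, Luo and Wan (2018) the quantiles, and Andreyanov and Franguridi (2021) counterfactual revenue and surplus. Cherapanamjeri, Daskalakis, Ilyas, and Zampetakis (2022) treat distribution functions.

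This paper asks three questions about the pseudo sample itself. (i) Can bids be turned into a sample that no test can tell from genuine private values, and how large can it be? (ii) Is it enough to estimate the distribution of values and then draw from it? (iii) Are values at least as informative as bids? We work in the symmetric model with a known number of bidders and a nonbinding reservation price. The structure lies in a small neighborhood of a smooth one, with a known compact support and a positive density. In (i) and (ii), as in GPV, values near the ends of the support are trimmed.

The answer to (i) is a sharp threshold $k_L^*$. Below it, a test of level $\alpha$ designed for observed trimmed values keeps asymptotic level $\alpha$ on our simulated sample, and the same holds for confidence sets and bounded risks. Above it, every simulated sample can be detected. Equating the two estimation rates above would suggest the size $L^{(2R+d+1)/(2R+d+3)}$, which is always too large. The true threshold is $L^{R/(R+1)}$ for all $d\le2R-1$, so the first $2R-1$ covariates cost nothing. The answer to (ii) is no whenever $d<4R-1$, whatever the estimator. The answer to (iii) is also no. Reproducing the bids of $L$ auctions takes the values of the order of $L^2$ auctions at least, and this order is exact without covariates.

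Our criterion is the deficiency of Le Cam (1964). The closest work we know is on sample amplification, by Axelrod, Garg, Sharan, and Valiant (2020) and Axelrod, Garg, Han, Sharan, and Valiant (2022). They enlarge a sample of directly observed data and show that simulating can be easier than learning. Here the target is latent and is reached through a nonlinear ill-posed inverse problem. Our simulator selects among candidates by tossing coins whose bias is unknown. This idea comes from Bernoulli factories (Keane and O'Brien (1994), Dughmi, Hartline, Kleinberg, and Niazadeh (2017)). Our lower bounds use local perturbations similar to those of GPV. The answer to (iii) rests on the known fact that the upper end of the bid support is estimated at rate $L$ (Donald and Paarsch (2002), Hirano and Porter (2003)). To our knowledge, bids and values have not previously been compared as nonparametric experiments.

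Section 2 sets out the model and the criterion. Section 3 gives the impossibility results and constructs an optimal simulator. Section 4 considers the reverse direction, and Section 5 concludes. Two Appendices contain the remaining proofs.

## 2. MODEL, ASSUMPTIONS, CRITERION

### 2.1. *The First-Price Auction Model*

There are $I\ge2$ risk neutral bidders, and $m=I-1$. Given characteristics $x$, private values have distribution $F(\cdot|x)$ and density $f(\cdot|x)$ on $[0,1]$. The symmetric equilibrium strategy is

$$s(v,x)=v-\frac{U(v,x)}{F^m(v|x)},\qquad U(v,x)=\int_0^vF^m(u|x)\,du. \tag{1}$$

Let $G(\cdot|x)$ and $g(\cdot|x)$ be the distribution and density of a bid. By equation (9) of GPV, the inverse of $s(\cdot,x)$ is

$$\xi(b,x)=b+\frac{G(b|x)}{m\,g(b|x)}. \tag{2}$$

A prime denotes a derivative in the first argument. From (1), (2), and $f(\xi)=g/\xi'$,

$$g(s(v,x)|x)=\frac{F^{m+1}(v|x)}{m\,U(v,x)},\qquad f(\xi(b,x)|x)=\Psi(G,g,g')\equiv\frac{m g^3}{(m+1)g^2-Gg'}. \tag{3}$$

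### 2.2. *Regularity Assumptions*

Fix an integer $R\ge1$ and a closed interval $\mathcal C\subset(0,1)$ of length $|\mathcal C|>0$. Let $\|\cdot\|_r$ be the largest supnorm of the partial derivatives of order at most $r$, which are required to be continuous.

ASSUMPTION A1: *Auctions are independent and identically distributed, and $I$ is fixed and known. The vector $X_l$ has density $\varphi$ on $[0,1]^d$, with $d\ge0$. Given $X_l$, the values $V_{1l},\dots,V_{Il}$ are independent draws from $F(\cdot|X_l)$, and $B_{il}=s(V_{il},X_l)$.*

ASSUMPTION A2: *The structure $(F,\varphi)$ belongs to*

$$\mathcal U=\{(F,\varphi):\ \|F\|_{R+1}\le M_0,\ \|\varphi\|_{R+1}\le M_0,\ \|f-f_0\|_0\le\epsilon,\ \|\varphi-\varphi_0\|_0\le\epsilon\}.$$

*Here $(F_0,\varphi_0)$ is a fixed structure whose two norms are less than $M_0$ and whose densities are bounded away from zero. The fixed number $\epsilon>0$ is small enough for Lemma A1 to hold.*

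Such neighborhoods are those of GPV's Theorem 2, apart from our uniform bound on the derivatives of order $R+1$. Throughout, $c$ and $C$ are positive constants that depend only on $I,d,R,\mathcal U,\mathcal C$ and may change from line to line.

### 2.3. *Comparing Bids with Values*

Let $\mathbf B_L$ be the experiment that observes the characteristics and all bids of $L$ auctions. Let $\mathbf V_k$ observe the characteristics and all values of $k$ auctions. In the trimmed experiment $\mathbf V_k^{\mathcal C}$, each value outside $\mathcal C$ is replaced by $+\infty$.

A *simulator* is a randomized map from the data of one experiment to the sample space of another. It does not depend on the unknown structure. Its *error* is the supremum over $\mathcal U$ of the total variation distance between the law of its output and the law of the target. The deficiency $\delta(\cdot,\cdot)\in[0,1]$ of the first experiment relative to the second is the infimum of this error over simulators. Applying a simulator with error $\delta$ changes the risk of any procedure with loss in $[0,1]$ by at most $\delta$.

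## 3. FROM BIDS TO PRIVATE VALUES

### 3.1. *Optimal Sample Size*

Define

$$k_L^*=\begin{cases}L^{R/(R+1)}&\text{if } d\le 2R-1,\\[2pt] (L\log L)^{2R/(d+3)}&\text{if } d\ge 2R.\end{cases} \tag{4}$$

THEOREM 1: *Under A1–A2, if $L\to\infty$ and $k/k_L^*\to\infty$, then $\delta(\mathbf B_L,\mathbf V_k^{\mathcal C})\to1$.*

The two cases correspond to two constraints. A sample of $k$ values is sensitive to oscillations of $f$ of width $h$ and height $h^R$, where $kh^{2R}\approx1$. These move $g$ by only $h^{R+1}$, so about $h^{-2}$ nearby bids are needed to produce one value. First, there must be enough bids in total: $kh^{-2}\lesssim L$. Second, there must be enough of them nearby: $h^{-2}\lesssim Lh^{d+1}$. When only the second constraint binds, the simulator can inspect many locations for each value. This gains the factor $\log L$.

A *plug-in* simulator computes a possibly randomized estimate of the law of one auction, and then draws $k$ auctions independently from it.

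THEOREM 2: *Under A1–A2, let $d<4R-1$. If $L\to\infty$ and $k/L^{4R/(4R+d+5)}\to\infty$, then the error of every plug-in simulator of $\mathbf V_k^{\mathcal C}$ from $\mathbf B_L$ tends to one.*

For every $d<4R-1$, this exponent is strictly below that of $k_L^*$. The table gives the exponents of $L$ when $R=2$.

| | $d=0$ | $d=3$ | $d=5$ |
|---|---|---|---|
| Equating estimation rates | 5/7 | 4/5 | 5/6 |
| Threshold $k_L^*$ | 2/3 | 2/3 | 1/2 |
| Ceiling for plug-in simulators | 8/13 | 1/2 | 4/9 |

### 3.2. *Key Properties*

Our simulator starts from a pilot estimate and removes its error without estimating that error. It uses one bid per auction, and we write $Z=(B,X)$. A *cell* is a cube in a dyadic partition of $[0,1]^{d+1}$. Its *base* $D$ is its projection on the covariates, and its *column* is $[0,1]\times D$. Let

$$\eta=(\log L/L)^{1/(2R+d+3)}.$$

PROPOSITION 1: *Under A1–A2 and for large $L$, there is a pilot estimator $(\hat F,\hat\varphi)\in\mathcal U$, based on $\lfloor L/4\rfloor$ draws of $Z$, with the following properties. Let $v\in\mathcal C$ and $x\in[0,1]^d$. Let $Q$ be a cell of side $\ell\le\eta$ containing $(\hat s(v,x),x)$, with base $D$.*

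(i) *$\Pr(Z\in Q)\ge c\ell^{d+1}$, $\Pr(X\in D)\ge c\ell^d$, and $\hat s'(v,x)\ge c$.*

(ii) *There are functions $w_1,w_2$, computed from the pilot and $(v,x,\ell)$, with $\sup|w_1|+\sup|w_2|\le C_1/\ell$.*

(iii) *Let $\Delta=f-\hat f$. With probability at least $1-1/L$, simultaneously for all such $(v,x,\ell)$, we have $|\Delta(v,x)|\le C\eta^R$ and, for a new observation $Z$,*

$$E[w_1(Z)|Z\in Q]+E[w_2(Z)|X\in D]=\Delta(v,x)+O(\ell^R+\eta^{2R}). \tag{5}$$

Thus two new bids give a noisy but nearly unbiased reading of the pilot's error. The next result converts such readings into probabilities.

In a *tournament*, each of $M\ge2$ candidates receives $N$ signs $\varepsilon_{tn}=\pm1$, all independent. The winner $t^*$ has the largest total $S_t=\sum_n\varepsilon_{tn}$, with ties broken at random. Let $\mu=E\max_tS_t$ when all signs are fair.

PROPOSITION 2: (i) *If $N$ is a power of two and $M\le e^N$, then $\mu\ge c\sqrt{N\log M}$.*

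(ii) *Let $\theta_{tn}=E\varepsilon_{tn}$, $\bar\theta_t=N^{-1}\sum_n\theta_{tn}$, and $\Theta=\sum_{t,n}\theta_{tn}^2\le1$. Then*

$$\Big|\Pr(t^*=t)-\frac1M\Big(1+\mu\bar\theta_t-\frac{1}{M-1}\sum_{t'\ne t}\mu\bar\theta_{t'}\Big)\Big|\le\Theta. \tag{6}$$

### 3.3. *Definition of the Simulator*

Let $\nu$ put mass $1/2$ at $+\infty$ and spread mass $1/2$ uniformly on $\mathcal C$. Choose $a\in(0,1)$ such that the trimmed conditional law of a value is at least $a\nu$ throughout $\mathcal U$. Put $A=2|\mathcal C|/a$. The tuning parameters are as follows.

- $h$ is the power of two with $h\le(k_L^*)^{-1/(2R)}<2h$.
- $M=2$ if $d\le2R-1$. Otherwise $M=\lceil L^\gamma\rceil$, for a small fixed $\gamma>0$.
- $N$ is the least power of two above $C_0/(h^2\log M)$. By Proposition 2, $C_0$ can be chosen so that $\mu\ge AC_1/h$.
- $J$ is the least integer with $2^J\ge(\log L)^2$, and $h_j=2^jh$ for $0\le j\le J$.

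Up to logarithms, $h$ is of order $L^{-1/\kappa}$ with $\kappa=\max(2R+2,d+3)$. Since $\kappa<2R+d+3<2\kappa$, both $h/\eta$ and $\eta^2/h$ vanish polynomially. Hence, for small $\gamma$ and large $L$, we have $2^J\le N$, $M\le e^N$, and in both cases of (4)

$$Lh^{d+1}\ge cN,\quad k_L^*MN\le CL,\quad IMh_J\le1,\quad h_J\le\eta,\quad M^44^J\eta^{4R}\le h^{2R}. \tag{7}$$

Let $k\le L/4$. One quarter of the auctions is used for the pilot. Another quarter supplies the $k$ vectors of characteristics, which are copied into the output. The rest supplies two *reservoirs* of $\lfloor2^{-j-3}L\rfloor$ observations for each $j\le J$. Each of the $kI$ values is then produced in four steps, where $x$ denotes its vector of characteristics.

*Step 1.* Draw $M$ independent candidates $(v_t,\sigma_t)$, uniformly on $\mathcal C\times\{-1,1\}$. The location of a candidate is $(\hat s(v_t,x),x)$.

*Step 2.* Let $K_j=c_1Lh_j^{d+1}/N$, for a small constant $c_1$. The *level* of a candidate is the least $j\le J$ such that its cell of side $h_j$ contains at most $K_j$ of the $kIM$ locations. A candidate in a crowded cell thus moves to a larger one.

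*Step 3.* Give each candidate $N$ signs. At level $j$, each of the first $2^{-j}N$ signs uses two unused observations. One is $Z'$, from the candidate's cell in the first reservoir $j$. The other is $Z''$, from its column in the second reservoir $j$. The sign is drawn with mean

$$2^jA\sigma_t\,[w_1(Z')+w_2(Z'')]/\mu, \tag{8}$$

where $w_1,w_2$ correspond to $(v_t,x,h_j)$. This mean lies in $[-1,1]$ by the choice of $N$. The remaining signs, and all signs of a candidate without a level, are fair. If a reservoir runs out, the output is arbitrary.

*Step 4.* With probability $a$, output $v_{t^*}$ if $\sigma_{t^*}=1$ and $+\infty$ if $\sigma_{t^*}=-1$. With probability $1-a$, draw from $(\hat P_x-a\nu)/(1-a)$, where $\hat P_x$ is the trimmed law under the pilot.

### 3.4. *Convergence in Total Variation*

THEOREM 3: *Under A1–A2, for all $k\ge1$ and $L\ge2$,*

$$\delta(\mathbf B_L,\mathbf V_k^{\mathcal C})\le C\sqrt{k/k_L^*}.$$

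We give the proof here because it shows where each tuning parameter is used.

PROOF OF THEOREM 3: By enlarging $C$, we may assume that $L$ is large and $k\le c_2k_L^*$ for a small constant $c_2$. At a cost of $1/L$ in total variation, condition on a pilot satisfying Proposition 1-(iii).

*Step 1: An infeasible exact simulator.* Let $y_t=A\sigma_t\Delta(v_t,x)=O(\eta^R)$. Suppose that, given all characteristics and candidates, the winners were drawn independently with probabilities

$$\pi_t=\frac1M\Big(1+y_t-\frac1{M-1}\sum_{t'\ne t}y_{t'}\Big). \tag{9}$$

These sum to one and exceed $1/(2M)$. Since $E[y_{t'}|x]=0$, the winning pair would have density $[1+A\sigma\Delta(v,x)]/(2|\mathcal C|)$. The output would then have density

$$\hat f-\frac{a}{2|\mathcal C|}+\frac{a}{2|\mathcal C|}(1+A\Delta)=f$$

on $\mathcal C$, with the remaining mass at $+\infty$. The outputs would be independent given the characteristics. Their joint law would therefore be exactly that of $\mathbf V_k^{\mathcal C}$.

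*Step 2: The reservoirs suffice.* A cell of side $h_j$ serves at most $K_j$ candidates of level $j$. It is thus asked for at most $c_12^{-j}Lh_j^{d+1}$ observations, and a column for at most $c_12^{-j}Lh_j^d$. By Proposition 1-(i), the expected supplies are at least twice as large when $c_1$ is small. Chernoff's inequality and (7) bound each probability of shortage by $e^{-cN}$. The probability of any shortage is therefore at most $1/L$.

Within a reservoir, the observations falling in a given cell or column form an i.i.d. sequence from the conditional law. These sequences are independent of each other and of their lengths. At a further cost of $1/L$, we may extend them to infinite sequences. Given the characteristics and candidates, all signs then use different entries and are independent.

*Step 3: High levels are rare.* Condition on one candidate and its characteristics. Let $Y_j$ count the other locations in its cell of side $h_j$. Another candidate can fall in this cell only if its characteristics lie in the base. For a different auction this has probability at most $Ch_j^d$. Given its characteristics, the candidate falls in the cell with probability at most $Ch_j$, because $\hat s'\ge c$. Each simulated auction has $IM\le1/h_j$ conditionally independent candidates. Hence

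$$Ee^{Y_j}\le C(1+CMh_j^{d+1})^k\le C\exp(CkMh_j^{d+1}).$$

By (7), the last exponent is at most $K_j/2$ when $c_2$ is small, and $K_j\ge c2^j$. Markov's inequality gives

$$\Pr(\text{the candidate has no level}\le j)\le C\exp(-c2^j),\qquad 0\le j\le J. \tag{10}$$

*Step 4: Comparison.* Given the characteristics and candidates, let $e_t=\mu\bar\theta_t-y_t$. By (5) and (8), $|e_t|\le C(h_j^R+\eta^{2R})$ at level $j$. For a candidate without a level, $|e_t|\le C$. Averaging with (10) and using (7),

$$Ee_t^2\le C\eta^{4R}+Ch^{2R}\Big(1+\sum_{j\ge0}2^{2R(j+1)}e^{-c2^j}\Big)+Ce^{-c2^J}\le Ch^{2R}.$$

The right side of (5) is $O(\eta^R)$ and $N\le C\mu^2$, so $\Theta\le CM2^J\eta^{2R}$. By (6), the chi-squared divergence of the actual law of a winner from (9) is at most

$$2M\sum_t\big(\Pr(t^*=t)-\pi_t\big)^2\le\frac CM\sum_te_t^2+CM^2\Theta^2 .$$

Its expectation is at most $Ch^{2R}$ by (7).

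The characteristics and candidates have the same law under both simulators, and the winners are conditionally independent under both. The Kullback–Leibler divergence between the two joint laws is therefore at most $Ckh^{2R}\le Ck/k_L^*$. Both outputs are the same randomized function of these variables. Pinsker's inequality completes the proof, since $1/L\le\sqrt{k/k_L^*}$. *Q.E.D.*

COROLLARY 1: *Under A1–A2, $\delta(\mathbf B_L,\mathbf V_k^{\mathcal C})\to0$ as $L\to\infty$ if and only if $k=o(k_L^*)$.*

PROOF: Sufficiency is Theorem 3. Suppose that $\delta\to0$ along a subsequence with $k\ge ck_L^*$. Simulating from $q$ independent blocks gives $\delta(\mathbf B_{qL},\mathbf V_{qk}^{\mathcal C})\le q\,\delta(\mathbf B_L,\mathbf V_k^{\mathcal C})$, which vanishes if $q\to\infty$ slowly. Both exponents in (4) are below one, so $qk/k^*_{qL}\to\infty$. This contradicts Theorem 1. *Q.E.D.*

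## 4. FROM PRIVATE VALUES TO BIDS

A bid is a function of a value, but that function depends on $F$. Bids therefore carry some of the bidders' knowledge of $F$, which a sample of values does not.

THEOREM 4: *Assume A1–A2.*

(i) *For any $d$, if $L\to\infty$ and $k/L^2\to0$, then $\delta(\mathbf V_k,\mathbf B_L)\to1$.*

(ii) *If $d=0$, then $\delta(\mathbf V_k,\mathbf B_L)\le C(L^2/k)^{1/4}$.*

*Hence, when $d=0$, $\delta(\mathbf V_k,\mathbf B_L)\to0$ as $L\to\infty$ if and only if $k/L^2\to\infty$.*

Theorems 1 and 4 show that, at equal sample sizes, each of the two experiments is asymptotically as deficient as possible relative to the other. The slower rate in GPV reflects one side of this comparison only.

## 5. CONCLUSION

Under A1–A2, we have determined how many trimmed private values can be manufactured from equilibrium bids. The threshold does not depend on the number of covariates until that number reaches $2R$. When $d<4R-1$, it cannot be reached by drawing independently from an estimate.

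The guarantee covers all procedures at once, so for a single target, such as the density, a direct estimator can be more precise. It concerns the law of the simulated sample, which is not independent of the bids it came from. We have not treated the ends of the support, a binding reservation price, or the practical choice of constants. We also leave open the threshold in Theorem 4 when $d\ge1$, and whether the ceiling of Theorem 2 is attained.

## APPENDIX A: PROOFS OF MATHEMATICAL PROPERTIES

Fix closed intervals $\mathcal C'$ and $\mathcal C''$ such that each of $\mathcal C,\mathcal C',\mathcal C'',[0,1]$ lies in the interior of the next. Let $\mathcal B'$ and $\mathcal B''$ be the images of $\mathcal C'\times[0,1]^d$ and $\mathcal C''\times[0,1]^d$ under $(v,x)\mapsto(s_0(v,x),x)$, where $s_0$ is the strategy under $F_0$.

LEMMA A1: *For small $\epsilon$, the following hold throughout $\mathcal U$.*

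(i) *The densities $f$ and $\varphi$ are at least $c$.*

(ii) *On $\mathcal B''$, the functions $\xi,G,g$ have $\|\cdot\|_{R+1}\le C$, and $g,\xi'\ge c$.*

(iii) *For $v\in\mathcal C$, $s'(v,x)\ge c$, and every point of $[0,1]^{d+1}$ within distance $c$ of $(s(v,x),x)$ lies in $\mathcal B'$.*

PROOF: This is a uniform version of GPV's Proposition 1, and (i) is immediate. Let $v_*$ be half the left end of $\mathcal C''$. For $v\ge v_*$, $F$ and $U$ are at least $c$. Then (1) gives $\|s\|_{R+1}\le C$, $v-s\ge c$, $s'=mf(v-s)/F\ge c$, and $|s-s_0|\le C\epsilon$. For small $\epsilon$, this yields (iii) and shows that $\xi\in[v_*,1]$ on $\mathcal B''$. The Inverse Function Theorem bounds the derivatives of $\xi$. The rest of (ii) follows from $G=F(\xi|x)$ and $g=G/[m(\xi-b)]$. *Q.E.D.*

PROOF OF PROPOSITION 2: Let $E_0$ refer to fair signs.

(i) By Khintchine's inequality, $\mu\ge\frac12E_0|S_1-S_2|\ge c\sqrt N$. This settles the case $M<11^4$. Otherwise let $q$ be the largest power of two with $11^q\le M$, so that $4\le q\le N$ and $q\ge c\log M$. By the Paley–Zygmund inequality, a sum of $N/q$ fair signs is at least $\frac12\sqrt{N/q}$ with probability at least $3/32>1/11$. Splitting $S_1$ into $q$ blocks gives $\Pr(S_1\ge\frac12\sqrt{qN})\ge1/M$. The negative part of $\max_tS_t$ has mean at most $\frac12\sqrt N$. Thus

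$$\mu\ge\tfrac12(1-e^{-1})\sqrt{qN}-\tfrac12\sqrt N\ge c\sqrt{qN}.$$

(ii) The likelihood ratio relative to fair signs is

$$\prod_{t,n}(1+\theta_{tn}\varepsilon_{tn})=1+\sum_{t,n}\theta_{tn}\varepsilon_{tn}+\zeta.$$

By orthogonality, $E_0\zeta^2\le e^\Theta-1-\Theta\le\Theta^2$. By symmetry, $E_0[\varepsilon_{tn}\mathbb 1(t^*=t)]=\mu/(NM)$. Since $E_0\varepsilon_{t'n}=0$, symmetry also gives $E_0[\varepsilon_{t'n}\mathbb 1(t^*=t)]=-\mu/[NM(M-1)]$ for $t'\ne t$. Integrating the likelihood ratio over $\{t^*=t\}$ proves (6). *Q.E.D.*

## APPENDIX B: PROOFS OF STATISTICAL PROPERTIES

### B.1. *The Pilot and Its Error*

PROOF OF PROPOSITION 1: Part (i) holds for any pilot in $\mathcal U$ by Lemma A1, which also gives $Q\subset\mathcal B'$.

For a cell of side $\ell$ and a point $z=(b,x)$ in it, we use two kernels $K_z$ and $K_z^1$. They are polynomials on the cell and zero outside, and they satisfy $\int K_zq=q(z)$ and $\int K_z^1q=q'(z)$ for all polynomials $q$ of degree at most $R$. They exist by the Riesz representation on the unit cube. Rescaling gives $|K_z|\le C\ell^{-d-1}$ and $|K_z^1|\le C\ell^{-d-2}$. If $\|q\|_{R+1}\le C$ on the cell, the two identities hold with errors $O(\ell^{R+1})$ and $O(\ell^R)$. Integrating $K_z$ over the bid gives a kernel $\bar K_z$ on the base that reproduces polynomials at $x$.

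*Step 1: The pilot.* Use cells of side between $\eta$ and $2\eta$. On $\mathcal B'$, estimate $(g\varphi,G\varphi,\varphi)$ by the sample means of $K_z(Z)$, $\mathbb 1(B\le b)\bar K_z(X)$, and $\bar K_z(X)$. In the indicator, round $b$ to a grid of mesh $\eta^{R+1}$. By Lemma A1, the biases are $O(\eta^{R+1})$.

Each estimate is a combination, with bounded coefficients, of a bounded number of normalized sample moments. There are polynomially many such moments in all. Each averages terms that are $O(\eta^{-d-1})$ with variance $O(\eta^{-d-1})$. By Bernstein's inequality, with probability at least $1-1/L$ all stochastic errors are $O(\sqrt{\log L/(L\eta^{d+1})})=O(\eta^{R+1})$.

Take a countable subset of $\mathcal U$ whose triples $(g\varphi,G\varphi,\varphi)$ are dense in supnorm on $\mathcal B'$. Choose from it a pilot whose distance to the estimated triple is within $\eta^{R+1}$ of the infimum. Write $\Delta_G=G-\hat G$ and $\Delta_g=g-\hat g$. On the above event, and on $\mathcal B'$,

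$$|\Delta_G|+|\Delta_g|+|\varphi-\hat\varphi|\le C\eta^{R+1},\qquad|\Delta_g'|\le C\eta^R. \tag{B.1}$$

The last bound follows from the Landau–Kolmogorov interpolation inequality, since $\|\Delta_g\|_{R+1}\le C$.

*Step 2: Linearization.* Let $v$ be within a small fixed distance of $\mathcal C$. Put $b=\hat s(v,x)$, $z=(b,x)$, and $u=\xi(b,x)$. By (2) and (3), with the right sides evaluated at $z$,

$$u-v=\frac1m\Big(\frac Gg-\frac{\hat G}{\hat g}\Big),\qquad f(u|x)-\hat f(v|x)=\Psi(G,g,g')-\Psi(\hat G,\hat g,\hat g'). \tag{B.2}$$

The denominator of $\Psi$ is $mg^2\xi'\ge c$. Hence $|u-v|\le C\eta^{R+1}$ and $|\Delta(v,x)|\le C\eta^R$. Interpolation gives $|\Delta'|\le C\eta^{R-1}$.

Now let $v\in\mathcal C$. Between $u$ and $v$, $f'$ differs from $\hat f'(v|x)$ by $O(\eta^{R-1})$. This uses boundedness of $f'$ when $R=1$, and its Lipschitz continuity when $R\ge2$. Therefore

$$f(u|x)-f(v|x)=\hat f'(v|x)(u-v)+O(\eta^{2R}).$$

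Expand (B.2) to first order around the pilot, and use $\Delta_g'=\hat g\,r'+\hat g'\Delta_g/\hat g$ with $r=g/\hat g$. This gives

$$\Delta(v,x)=a_0\Delta_G(z)+a_1\Delta_g(z)+a_2r'(z)+O(\eta^{2R}), \tag{B.3}$$

where $a_0,a_1,a_2$ are bounded and depend only on the pilot and $(v,x)$.

*Step 3: The two functions.* Let $p=g\varphi$ and $\hat p=\hat g\hat\varphi$. Write $p(Q)$ and $\varphi(D)$ for the corresponding probabilities, and similarly for the pilot. With kernels of side $\ell$, define

$$w_1=a_2\,\hat p(Q)\,K_z^1/\hat p,\qquad H(\tilde b,\tilde x)=a_0\mathbb 1(\tilde b\le b)\bar K_z(\tilde x)+a_1K_z(\tilde b,\tilde x),$$

$$w_2(\tilde b,\tilde x)=\frac{\hat\varphi(D)}{\hat\varphi(\tilde x)}\Big[H(\tilde b,\tilde x)-\int H(t,\tilde x)\hat g(t|\tilde x)\,dt\Big].$$

Both functions are $O(1/\ell)$, which proves (ii). By (B.1), and since $(p/\hat p)'=r'\varphi/\hat\varphi$ with $r'=O(\eta^R)$,

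$$E[w_1|Z\in Q]=a_2\frac{\hat p(Q)}{p(Q)}\int K_z^1\frac p{\hat p}=a_2r'(z)+O(\ell^R+\eta^{2R+1}).$$

Next,

$$E[w_2|X\in D]=\int_D\frac{\hat\varphi(D)\varphi(\tilde x)}{\varphi(D)\hat\varphi(\tilde x)}\Big[a_0\bar K_z(\tilde x)\Delta_G(b,\tilde x)+a_1\int K_z(t,\tilde x)\Delta_g(t,\tilde x)\,dt\Big]d\tilde x.$$

The ratio is $1+O(\eta^{R+1})$, and the absolute value of the bracket integrates to $O(\eta^{R+1})$. So this expectation is $a_0\Delta_G(z)+a_1\Delta_g(z)+O(\ell^{R+1}+\eta^{2R+2})$. With (B.3), this proves (5). *Q.E.D.*

### B.2. *Optimal Sample Size*

In this subsection $h$ is a free parameter, and $\|\cdot\|$ is the Euclidean norm.

LEMMA B1: *For small $h$ there are disjoint cubes $Q_\alpha\subset\mathcal C\times[0,1]^d$ of side $h$, whose number is of order $h^{-d-1}$, with the following properties. There are uniformly bounded functions $\psi_\alpha$ supported on $Q_\alpha$, and structures $(F_\omega,\varphi_0)\in\mathcal U$ indexed by vectors of signs $\omega=(\omega_\alpha)$, such that:*

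(i) *$ch^{R+d+1}\le\omega_\alpha E_\omega\psi_\alpha(V,X)\le Ch^{R+d+1}$.*

(ii) *If $\omega$ is uniformly distributed, then given the data of $\mathbf B_L$ the $\omega_\alpha$ are independent, with means $\beta_\alpha$ satisfying $E\|\beta\|^2\le CLh^{2R+2}$.*

(iii) *If also $h\ge1/L$, then with probability tending to one,*

$$\max_\alpha|\beta_\alpha|\le Ch^R\big(Lh^{d+3}+\sqrt{Lh^{d+3}\log L}+h\log L\big).$$

PROOF: Let $\phi\ne0$ be a smooth function with compact support in $(0,1)^{d+1}$. Let $z_\alpha$ be the lower corner of $Q_\alpha$. With $z=(v,x)$, set

$$U_\omega=U_0+\tau h^{R+2}\sum_\alpha\omega_\alpha\phi\Big(\frac{z-z_\alpha}h\Big),\qquad F_\omega=(U_\omega')^{1/m}.$$

Since $F_0\ge c$ on the cubes, $\|F_\omega-F_0\|_{R+1}\le C\tau$. A small fixed $\tau>0$ therefore keeps all these structures in $\mathcal U$. On $Q_\alpha$,

$$f_\omega-f_0=\omega_\alpha\tau h^R\,\frac{F_0^{1-m}}m\,\phi''\Big(\frac{z-z_\alpha}h\Big)+O(h^{R+1}).$$

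Take $\psi_\alpha=\phi''((z-z_\alpha)/h)/(f_0\varphi_0)$. Since $\int\phi''=0<\int(\phi'')^2$, (i) follows.

By (1), $s_\omega=s_0$ off the cubes, and $|s_\omega-s_0|\le Ch^{R+1}$. Strategies are increasing, so the image $\tilde Q_\alpha$ of $Q_\alpha$ in the space of bids and characteristics does not depend on $\omega$. Nor does its probability given $x$. Off these images $g_\omega=g_0$. On $\tilde Q_\alpha$, $g_\omega$ equals one of two functions $g_\alpha^\pm$, according to the sign $\omega_\alpha$. By (3) and Lemma A1, $|g_\alpha^\pm-g_0|\le Ch^{R+1}$.

The likelihood thus factors over $\alpha$. The $\omega_\alpha$ are conditionally independent, with $\beta_\alpha=\tanh(\Lambda_\alpha/2)$, where $\Lambda_\alpha$ is the sum of $\log(g_\alpha^+/g_\alpha^-)$ over the bids in $\tilde Q_\alpha$. Given $\omega$, the auctions contribute i.i.d. terms to $\Lambda_\alpha$. Each term is $O(h^{R+1})$, and is nonzero with probability $O(h^{d+1})$. Its mean is $O(h^{2R+d+3})$, because $g_\alpha^+$ and $g_\alpha^-$ have equal mass given $x$.

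Hence $E\beta_\alpha^2\le\min(1,E\Lambda_\alpha^2)\le CLh^{2R+d+3}$, and summing gives (ii). Bernstein's inequality and a union bound over at most $L^{d+1}$ cubes give (iii). *Q.E.D.*

The next two proofs share a test. Let $\rho\to\infty$ slowly, with $\rho\le\log L$, and define $h$ by $kh^{2R}=\rho^2$. Then $h$ vanishes polynomially in $L$. For a genuine or simulated sample, put

$$T_\alpha=\sum_{l\le k}\psi_\alpha(V_{1l},X_l),\qquad T=\sum_\alpha\omega_\alpha T_\alpha.$$

For genuine values, Lemma B1-(i) gives $E_\omega T\ge c_3kh^R$, while $\operatorname{Var}_\omega T\le Ck$. Since $kh^R=\rho\sqrt k$, the event $\mathcal A_\omega=\{T\ge c_3kh^R/2\}$ has probability tending to one, uniformly in $\omega$.

It suffices to find a second event $\mathcal E$ with two properties. Its genuine probability must tend to one uniformly in $\omega$. The simulated probability of $\mathcal A_\omega\cap\mathcal E$, averaged over $\omega$, must tend to zero.

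PROOF OF THEOREM 1: By discarding output, we may assume $k\le L$. Choose $\rho^2=o(k/k_L^*)$, and let $\mathcal E=\{\sum_\alpha T_\alpha^2\le\rho k\}$. For genuine values, $E\sum T_\alpha^2\le Ck(1+\rho^2h^{d+1})\le Ck$, so $\mathcal E$ has probability tending to one.

Now condition on the bids and the simulated sample. The latter adds no information on $\omega$, so Lemma B1-(ii) applies. On $\mathcal E$, the conditional variance of $T$ is at most $\rho k=o((kh^R)^2)$. Its conditional mean is $\sum\beta_\alpha T_\alpha$.

If $d\le2R-1$, then $Lh^{2R+2}=(\rho^2k_L^*/k)^{(R+1)/R}\to0$. On $\mathcal E$, the conditional mean is at most $\|\beta\|\sqrt{\rho k}=o_P(kh^R)$.

If $d\ge2R$, then $Lh^{d+3}\log L=(\rho^2k_L^*/k)^{(d+3)/(2R)}\to0$. Lemma B1-(iii) gives $\max|\beta_\alpha|=o_P(h^R)$. Since $\sum|T_\alpha|\le Ck$, the conditional mean is again $o_P(kh^R)$.

In both cases, Chebyshev's inequality completes the proof. *Q.E.D.*

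PROOF OF THEOREM 2: We have $Lh^{(d+5)/2}/k=\rho^{(d+5)/(2R)}L/k^{(4R+d+5)/(4R)}$. We can therefore choose $\rho$ so that

$$\rho Lh^{(d+5)/2}/k\to0. \tag{B.4}$$

Since $d+1<4R$, we also have $\lambda_0\equiv k^2h^{d+1}\to\infty$.

Take two disjoint subsamples of $n=\lfloor k/2\rfloor$ auctions. Let $W=\sum_\alpha T_\alpha^{(1)}T_\alpha^{(2)}$ be the sum of products of their statistics $T_\alpha$. Define $\tilde W$ in the same way, with the indicator of $Q_\alpha$ in place of $\psi_\alpha$.

Suppose that the auctions are i.i.d. from some law $P$. Put $y_\alpha=E_P\psi_\alpha$ and $p_\alpha=P(Q_\alpha)$. Then $EW=\lambda\equiv n^2\|y\|^2$ and $E\tilde W=\tilde\lambda\equiv n^2\sum p_\alpha^2$. The supports are disjoint and $n\max p_\alpha\le\tilde\lambda^{1/2}$. The variance formula for two-sample $U$-statistics therefore gives

$$\operatorname{Var}W\le C\Big(\tilde\lambda+n^3\sum p_\alpha y_\alpha^2\Big)\le C(\tilde\lambda+\lambda\tilde\lambda^{1/2}),\qquad\operatorname{Var}\tilde W\le C(\tilde\lambda+\tilde\lambda^{3/2}). \tag{B.5}$$

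Let $\mathcal E=\{\tilde W\le\rho\lambda_0,\ W\le\rho\lambda_0^{1/2}\}$. For genuine values, $\tilde\lambda\le C\lambda_0$ and $\lambda\le C\rho^2h^{(d+1)/2}\lambda_0^{1/2}=o(\lambda_0^{1/2})$. So $\mathcal E$ has probability tending to one.

Now let $P$ be the simulator's estimate, and condition on it. If $\tilde\lambda>2\rho\lambda_0$, then (B.5) bounds the probability of $\mathcal E$ by $C\lambda_0^{-1/2}$. If $\tilde\lambda\le2\rho\lambda_0$ and $\lambda>2\rho\lambda_0^{1/2}$, it bounds this probability by $C\rho^{-1/2}$.

In the remaining case, $\|y\|^2\le C\rho h^{(d+1)/2}/k$. Given the bids and $P$, the sum $\sum\omega_\alpha y_\alpha$ has mean at most $\|\beta\|\|y\|$ in absolute value and variance at most $\|y\|^2$. By Lemma B1-(ii) and (B.4), it is

$$O_P\big(\|y\|(1+\sqrt L\,h^{R+1})\big)=o_P(h^R).$$

Thus $T=k\sum\omega_\alpha y_\alpha+O_P(\sqrt k)=o_P(kh^R)$, and $\mathcal A_\omega$ fails with probability tending to one. *Q.E.D.*

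### B.3. *Simulation of Bids*

PROOF OF THEOREM 4: By (3), $c\le g\le C$ on the support of the bids.

(i) Let $w\ge0$ be a nonzero smooth function with compact support in $(0,1)$. Let $F_t(v|x)=F_0(v|x)-tw(v)$, so that $(F_t,\varphi_0)\in\mathcal U$ for small $t\ge0$. The upper end of the bid support is $\bar b_t(x)=1-\int_0^1F_t^m(v|x)\,dv$, and $\partial\bar b_t/\partial t\ge c$.

Choose $\rho\to\infty$ with $k\rho^2/L^2\to0$, and put $t_j=j\rho/L$. Fix an integer $q$. For $1\le j\le q$, let $\mathcal A_j$ be the event that all bids are at most $\bar b_{t_j}(X_l)$ and some bid exceeds $\bar b_{t_{j-1}}(X_l)$. These events are disjoint. Under $t_j$, the event $\mathcal A_j$ has probability at least $1-(1-c\rho/L)^L\to1$.

The laws of $\mathbf V_k$ under $t_j$ and under $t=0$ are within $C\sqrt k\,t_j\to0$ in total variation. Under $t=0$, any simulator gives one of the $\mathcal A_j$ probability at most $1/q$. Hence $\liminf\delta\ge1-1/q$, and $q$ is arbitrary.

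(ii) Choose $\hat F\in\mathcal U$ within $1/k$ of the smallest supnorm distance to the empirical distribution of the values. Let $e=\|F-\hat F\|_0$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $Ee\le Ck^{-1/2}$. Interpolation gives $\|f-\hat f\|_0\le C\sqrt e$. Consider

$$\frac{F(v)}v=\int_0^1f(tv)\,dt,\qquad\frac{U(v)}{v^{m+1}}=\int_0^1t^m\Big(\frac{F(tv)}{tv}\Big)^mdt.$$

Both functions are Lipschitz, lie in $[c,C]$, and change by $O(\sqrt e)$ when $F$ is replaced by $\hat F$. By (3), the same holds for $g(s(v))$, and $s'=f/g(s)\ge c$.

Moreover, $|U-\hat U|\le Cv^me$ and $|F^m-\hat F^m|\le Cv^{m-1}e$, so (1) gives $|s-\hat s|\le Ce$. On the intersection of the two bid supports, it follows that $|\xi-\hat\xi|\le Ce$ and $|g-\hat g|\le C\sqrt e$. The rest of the two supports has length at most $Ce$. Hence $\int(\sqrt g-\sqrt{\hat g})^2\le Ce$.

Draw $IL$ bids independently from $\hat g$. By subadditivity of the squared Hellinger distance, the error is at most $CE\sqrt{Le}\le C(L^2/k)^{1/4}$.

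For the last assertion, sufficiency is (ii). Suppose that $\delta\to0$ along a subsequence with $k\le CL^2$. Using $q$ blocks with $q\to\infty$ slowly gives $\delta(\mathbf V_{qk},\mathbf B_{qL})\to0$ while $qk/(qL)^2\to0$. This contradicts (i). *Q.E.D.*
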